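# Achieving a Financial Goal with Several Short Terms of Non-Cancellable Insurance: A Diophantine Criterion in the Full-Insurance Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much probability of reaching a financial goal at death is lost when term life insurance cannot be cancelled. The policyholder has a constant force of mortality, invests in a Black–Scholes market, and consumes less than the interest on the goal. At any time she may buy policies of term $ns$, where $s$ belongs to a finite set $S$ with least element $1$. We work in the full-insurance regime: either full cover is strictly optimal at every wealth level for instantaneous insurance, or full cover is required. As $n\to0$, every menu loses at least order $n$ relative to instantaneous insurance. This order is attained if and only if
$$\max_{s\in S}\operatorname{dist}(qs,\mathbb Z)\ge \exp(-Cq^{2/3})$$
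for some $C$ and all integers $q\ge1$. Thus the terms $n$ and $\sqrt2\,n$ lose order $n$, while the terms $n$ and $3n/2$ lose order $n\log^{3/2}(1/n)$. The upper bounds come from an explicit adapted strategy.

## 1. Introduction

A personal financial plan often has a definite target, such as a sum to be left to one's family, and life insurance fills the gap between that target and current savings. When the savings are invested in a risky asset, the gap changes all the time, while a policy is written for a fixed term. It is natural to ask what this mismatch costs and which terms keep the cost small.

Richard (1975) brought life insurance into the continuous-time portfolio problem. Bayraktar et al. (2014) maximized the probability of reaching a bequest goal in a riskless market, and Bayraktar et al. (2015) let the force of mortality vary. Bayraktar et al. (2016) added consumption and a risky asset, and Liang and Young (2019) allowed for ambiguity. In those of these works that have a risky asset, insurance is *instantaneous*: the amount in force can be changed at any moment.

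Li and Zhang (2023) introduced a term $n$ and a deferral period $m$ into the goal-reaching problem. In their stochastic model the amount in force can still be changed freely during the term, and they leave irreversible insurance with income and consumption for future work. Contracts of several durations also appear in online leasing, beginning with Meyerson (2005), but the criterion there is a worst-case ratio. We know of no published estimate of the loss that non-cancellable terms cause in the goal-reaching problem with a risky asset.

We determine how far the choice of terms can reduce this loss in the full-insurance regime (Assumption A below). If the shortest term is $n$, no choice of terms or deferral periods brings the loss below order $n$. Two suitable terms attain this order, and we characterize all finite menus that do. The answer depends on the arithmetic of the ratios of the terms.

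The reason can be described informally. With one term, each purchase must be replaced exactly $n$ years later, so irregular purchases echo from period to period. The period number and the position within the period form a plane, and the wasted cover is a maximum of noise over monotone curves in that plane. Such maxima carry the factor $\log^{3/4}$ of planar matching (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989; see also Ding and Wirth, 2023; Otto et al., 2025). A second term adds a third direction, unless its ratio to the first is very close to a simple fraction. A similar contrast between dimensions is known in matching (Shor and Yukich, 1991).

Section 2 gives the model and the main proposition. Section 3 proves lower bounds for all strategies. Section 4 constructs the purchasing strategy and derives the criterion, and Section 5 concludes. The Appendix proves the two matching estimates that we use. They are versions of known results, obtained by the methods of Talagrand (2014).

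## 2. Purchasing non-cancellable term life insurance under the stochastic framework

The lifetime $\tau_d$ is exponential with parameter $\lambda$. It is independent of a filtration $(\mathcal F_t)$ that satisfies the usual conditions and carries a Brownian motion $B$. The force of interest is $r>0$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. The goal is $f$, the net consumption rate is $c$, and premiums are paid at rate $h>0$ per dollar in force.

A *menu* is a set $S\subset[1,\bar s]$ that contains $1$ and has at most $k$ elements. A *strategy* consists of two parts:

- a progressively measurable investment $\pi$ with $\int_0^t\pi^2du<\infty$ for all $t$;
- for each $s\in S$, the cumulative purchases $A^s$ of $ns$-year insurance, which are adapted, non-decreasing, right-continuous and zero at negative times.

The benefit in force and the wealth satisfy
$$D(t)=\sum_{s\in S}\bigl[A^s(t)-A^s(t-ns)\bigr],\qquad dW=\bigl[rW+(\mu-r)\pi-c-hD\bigr]dt+\sigma\pi\,dB,$$
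with $W(0)=w$. Put $\tau_0=\inf\{t:W(t)\le0\}$ and $G=W+D-f$. The probability of achieving the goal is
$$\mathbf P\bigl(\tau_d<\tau_0,\ G(\tau_d)\ge0\bigr)=\mathbf E\int_0^{\tau_0}\lambda e^{-\lambda t}\mathbf 1_{\{G\ge0\}}\,dt. \tag{2.1}$$

Let $\gamma=(\mu-r)^2/(2\sigma^2)$, and let $p>1$ be the larger root of $(r+h)p^2-(r+h+\lambda+\gamma)p+\lambda=0$. Define
$$w^*=\frac{c+hf}{r+h},\qquad \phi(w)=1-\Bigl(1-\frac w{w^*}\Bigr)^p,\qquad \pi^*(w)=\frac{\mu-r}{\sigma^2}\,\frac{w^*-w}{p-1}.$$

**Assumption A.** We have $0\le c<rf$ and $0<w<w^*$, and one of the following holds.

- (A1) $\lambda>hfp/w^*$, and all strategies are allowed.
- (A2) Only strategies with $G\ge0$ on $[0,\tau_0)$ are allowed.

This assumption is in force throughout, and it implies $w^*<f$. Let $\Phi_{n,S}(w)$ be the supremum of (2.1) over allowed strategies. The *loss* $\varepsilon$ of a strategy is $\phi(w)$ minus (2.1).

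**Remark 2.1.** (1) Under (A1), $\phi$ is the maximum probability with instantaneous insurance (Bayraktar et al., 2016, Theorem 4.2). The inequality in (A1) is the strict form of their condition for insuring at all wealth levels, which Li and Zhang also impose in their last proposition. It forces $h<\lambda$. Case (A2) permits any premium rate, and $\phi$ is again the instantaneous value, by the calculation in Lemma 2.3.

(2) Since $\pi$ is unconstrained, the income $a\,dt+l\,dB$ of Li and Zhang's model II is covered. One replaces $\pi$ by $\pi+l/\sigma$ and $c$ by $c-a+(\mu-r)l/\sigma$.

(3) Adding deferred versions of the policies, charged at rate $h$ while in force, does not change $\Phi_{n,S}$. The same cover can be bought when the deferral ends.

Write $\|x\|=\operatorname{dist}(x,\mathbb Z)$ and
$$\ell=\log(1/n),\qquad L=\ell^{3/2},\qquad Q_S(\eta)=\min\{q\ge1:\ \|qs\|\le\eta\text{ for all }s\in S\}.$$
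Unless stated otherwise, constants $C$ depend only on $r,\mu,\sigma,\lambda,h,c,f,w,k,\bar s$, and $n$ is small in terms of these quantities.

**Proposition 2.2.** *Under Assumption A, for all small $n$ and every menu $S$,*
$$\frac nC\Bigl(1+\frac{L}{Q_S(n)}\Bigr)\ \le\ \phi(w)-\Phi_{n,S}(w)\ \le\ Cn\Bigl(1+\frac{L}{Q_S(n\ell^{2k+4})}\Bigr).$$

The proof is completed in Section 4. We begin with three auxiliary lemmas.

**Lemma 2.3.** *Let $\tau_*$ be the exit time of $W$ from $(0,w^*)$, and put*
$$\rho=\tfrac12\sigma^2|\phi''(W)|\,(\pi-\pi^*(W))^2+h\phi'(W)G+\lambda\mathbf 1_{\{G<0\}}.$$
*For every allowed strategy, $\rho\ge0$ before $\tau_*$. For every stopping time $\tau\le\tau_*$,*
$$\mathbf E\int_0^\tau e^{-\lambda t}\rho\,dt\ \le\ \varepsilon\ \le\ \mathbf E\int_0^\tau e^{-\lambda t}\rho\,dt+\mathbf E\bigl[e^{-\lambda\tau}\phi(W(\tau))\bigr].$$

*Proof.* Before $\tau_*$, the case $G<0$ occurs only under (A1). Since $G\ge-f$ and $\phi'\le p/w^*$, we then have
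$$h\phi'(W)G+\lambda\ge\lambda-hfp/w^*>0. \tag{2.2}$$
Thus $\rho\ge0$. Completing the square and using the equation for $p$ gives
$$[rW+(\mu-r)\pi-c-hD]\phi'+\tfrac12\sigma^2\pi^2\phi''-\lambda\phi=-\lambda\mathbf 1_{\{G\ge0\}}-\rho.$$
By Itô's formula, localization, and monotone and bounded convergence,
$$\phi(w)=\mathbf E\int_0^\tau e^{-\lambda t}\bigl(\lambda\mathbf 1_{\{G\ge0\}}+\rho\bigr)dt+\mathbf E\bigl[e^{-\lambda\tau}\phi(W(\tau))\bigr].$$
This gives the upper bound. The part of the integral in (2.1) after $\tau_*$ is at most $e^{-\lambda\tau_*}\phi(W(\tau_*))$. This gives the lower bound for $\tau_*$, and hence for $\tau$. ∎

Let $\mathcal M_N$ be the set of non-decreasing vectors in $[0,1]^N$, with distance $|u-v|=N^{-1}\sum_i|u_i-v_i|$. The next two lemmas are proved in the Appendix, and their constants are universal.

**Lemma 2.4.** *Let $(Z_u)_{u\in\mathcal M_N}$ be a continuous process with $\mathbf P(|Z_u-Z_v|>t|u-v|^{1/2})\le2e^{-t^2/2}$ for all $t>0$. Then*
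$$\zeta=\Bigl(C^{-1}\sup_{u,v}|Z_u-Z_v|-\log^{3/4}(2N)\Bigr)^+\quad\text{satisfies}\quad\mathbf Ee^{\zeta^2}\le2.$$

**Lemma 2.5.** *There is an integer $M_0\ge2$ with the following property. For each power $N$ of $M_0$ there is a set $\mathcal U_N\subset\mathcal M_N$, whose vectors use at most $CN^2$ coordinate values in all, such that for independent standard Brownian motions $\beta_i$,*
$$\mathbf P\Bigl(\max_{u\in\mathcal U_N}\sum_{i=1}^N\beta_i(u_i)\ge C^{-1}\sqrt N\log^{3/4}N\Bigr)\to1\qquad(N\to\infty).$$

## 3. Purchasing term life insurance under an arbitrary strategy

**Proposition 3.1.** *(1) Every allowed strategy has $\varepsilon\ge n/C$. Here neither $C$ nor the threshold for $n$ depends on $k$ or $\bar s$.*

*(2) If $1\le q\le L$ is an integer with $\|qs\|\le n$ for all $s\in S$, then every allowed strategy has $\varepsilon\ge nL/(Cq)$.*

We may assume $\varepsilon\le nL$. The following lemma describes such a strategy near a typical time. Put $A=\sum_sA^s$.

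**Lemma 3.2.** *There are a constant $t_0>0$ and an event $\mathcal E$ of probability at least $0.9$ with the following property. Let $T$ be uniform on $[0,t_0]$ and independent of everything else. There is a random variable $V\ge1/C$ such that, for all deterministic $t,\delta\ge0$ with $t+\delta\le n^{4/5}$,*
$$\mathbf E\bigl[|G(T+t)|+\mathbf 1_{\{G(T+t)<0\}};\mathcal E\bigr]\le C\varepsilon, \tag{3.1}$$
$$\mathbf E\bigl[A(T+t+\delta)-A(T+t);\mathcal E\bigr]\le C\delta/n, \tag{3.2}$$
$$\mathbf E\Bigl[\sup_{0\le u\le\delta}\bigl|(W-VB)(T+t+u)-(W-VB)(T+t)\bigr|;\mathcal E\Bigr]\le C\sqrt\delta\,n^{1/5}. \tag{3.3}$$
*The constants do not depend on the menu.*

*Proof.* Let $\tau$ be the minimum of $1$ and the exit time of $W$ from $(w/2,(w+w^*)/2)$. Lemma 2.3 and (2.2) give
$$\mathbf E\int_0^\tau\bigl[(\pi-\pi^*(W))^2+|G|+\mathbf 1_{\{G<0\}}\bigr]dt\le C\varepsilon. \tag{3.4}$$
Hence the drift $b$ and volatility $v$ of $\bar W=W(\cdot\wedge\tau)$ satisfy $\mathbf E\int_0^t(|b|+v^2)du\le C(t+\varepsilon)$. By the inequalities of Markov and Doob, we can fix $t_0\le1/3$ so that $\mathcal E=\{\tau\ge3t_0\}$ has probability at least $0.9$.

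Averaging over $T$ turns (3.4) into (3.1). Every policy lasts at least $n$ years, so $nA(2t_0)\le\int_0^\tau D\,dt$ on $\mathcal E$. This integral has mean at most $C$. The average over $T$ of the increment in (3.2) is at most $\delta A(2t_0)/t_0$, which proves (3.2).

Take $V=\sigma\pi^*(\bar W(T))$. For $0\le u\le t_0$, averaging gives $\mathbf E(|b|+v^2)(T+u)\le C$. Therefore $\mathbf E|\bar W(T+u)-\bar W(T)|\le C\sqrt u$. Since $\bar W$ is bounded, (3.4) yields
$$\mathbf E\bigl[(\sigma\pi(T+u)-V)^2;\ T+u<\tau\bigr]\le C(\varepsilon+\sqrt u).$$
By Doob's inequality, the left side of (3.3) is at most $C\delta+C\sqrt\delta\,(\varepsilon+\sqrt{t+\delta})^{1/2}$. This proves (3.3). ∎

***Proof of Proposition 3.1.*** In each step, $\theta>0$ is a small constant chosen last.

**Step 1.** Let $\delta=\theta n^2$. An increment of $D$ is at most the corresponding increment of $A$, so
$$W(T)-W(T+\delta)\le|G(T)|+|G(T+\delta)|+A(T+\delta)-A(T).$$
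The event $B(T)-B(T+\delta)\ge\sqrt\delta/2$ has probability greater than $0.3$. By (3.3), with probability at least $0.1$ the event $\mathcal E$ holds and the left side is at least $\sqrt\delta/C$. Now (3.1) and (3.2) give $\sqrt\theta\,n\le C(\varepsilon+\theta n)$. A small $\theta$ proves (1).

**Step 2.** For (2), let $m_s\ge q$ be the integer nearest to $qs$. Let $a_-$ and $a_+$ be the least and greatest of the numbers $ns/m_s$. Each of these is within $n^2/q^2$ of $n/q$. Let $N$ be the largest power of $M_0$ not exceeding $n^{-1/8}$, and put
$$\delta=\theta n^2NL/q^2.$$
For small $n$ we have
$$m:=\max_sm_s\le N,\qquad N(a_+-a_-)\le\delta,\qquad3\delta<a_-,\qquad Na_-+3\delta\le n^{4/5}.$$
For $u\in\mathcal U_N$, extended by $u_i=0$ for $i\le0$, define
$$t_i'=T+ia_-,\qquad t_i=T+ia_++\delta+\delta u_i\qquad(|i|\le N).$$
Then $t_i'\le t_i\le t_i'+3\delta$. For $1\le i\le N$ we also have $t_{i-m_s}\le t_i-ns$ and $t'_{i-m_s}\ge t_i'-ns$. Consequently,
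$$D(t_i)-D(t_i')\le\sum_s\Bigl(\bigl[A^s(t_i)-A^s(t_i')\bigr]-\bigl[A^s(t_{i-m_s})-A^s(t'_{i-m_s})\bigr]\Bigr).$$
The brackets are non-negative, and the sum over $i$ telescopes. For every $u$ it follows that
$$\sum_{i=1}^N\bigl[D(t_i)-D(t_i')\bigr]\le Y:=\sum_{i=N-m+1}^N\bigl[A(t_i'+3\delta)-A(t_i')\bigr].$$
By (3.2), $\mathbf E[Y;\mathcal E]\le Cq\delta/n$.

**Step 3.** As $1\le i\le N$ and $u$ vary, $t_i-T$ takes at most $CN^3$ deterministic values. By (3.1), the probability that $\mathcal E$ holds and $G<0$ at one of these times is at most $CN^3nL\to0$. When $G\ge0$ at all of them, Step 2 gives
$$\sum_{i=1}^N\bigl[W(t_i')-W(t_i)\bigr]\le\sum_{i=1}^N|G(t_i')|+Y\qquad\text{for all }u\in\mathcal U_N. \tag{3.5}$$

The intervals $[t_i',t_i'+3\delta]$ are disjoint. Thus $\sum_i[B(t_i')-B(t_i)]$ equals $\sqrt\delta\sum_i\beta_i(u_i)$, for independent standard Brownian motions $\beta_i$, plus a centered Gaussian variable. That variable does not depend on $u$ and has variance at most $2N\delta$. By Lemma 2.5, the maximum of the sum over $u$ is at least $\sqrt{N\delta L}/C$ with probability tending to one.

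By (3.3), replacing $W$ by $VB$ in (3.5) causes an error whose supremum over $u$ has mean at most $CN\sqrt\delta\,n^{1/5}=o(\sqrt{N\delta})$ on $\mathcal E$. Hence, with probability at least $1/2$, the event $\mathcal E$ holds and the right side of (3.5) is at least $\sqrt{N\delta L}/C$. Taking expectations gives $\sqrt{N\delta L}\le C(N\varepsilon+q\delta/n)$, that is,
$$\sqrt\theta\,nL/q\le C\varepsilon+C\theta\,nL/q.$$
A small $\theta$ proves (2). ∎

## 4. Purchasing term life insurance under an averaging strategy

### 4.1. Term life insurance purchased to cover a given demand

In this subsection time is measured in units of $n$, and $\mathcal F_t=\mathcal F_0$ for $t<0$. Fix $0<d\le1\le C_0$, on which constants may also depend. A *demand* is a continuous adapted process $x$, constant on $(-\infty,0]$, with
$$dx=b\,dt+v\,dB,\qquad|b|\le C_0n,\qquad v^2\le C_0n,\qquad d\le x\le C_0.$$

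A *purchasing rule* assigns cumulative purchases $(A^s)_{s\in S}$ to every continuous path $x$ that is constant on $(-\infty,0]$. It must be non-anticipating, and Lipschitz in $x$ for the uniform norm on each bounded time interval. It must also cover the path:
$$G_x(t):=\sum_s\bigl[A^s(t)-A^s(t-s)\bigr]-x(t)\ge0\qquad(t\ge0).$$

**Proposition 4.1.** *There is a purchasing rule, depending only on $n$, $S$ and $d$, such that for every demand and every $T\le n^{-2}$,*
$$\mathbf E\int_0^TG_x\,dt\le C(1+nT)\Bigl(1+\frac L{Q_S(n\ell^{2k+4})}\Bigr).$$

We will split $x$ into pieces and cover each piece with a single term, using the classical greedy rule. For continuous $y$, let
$$\Gamma_sy(t)=\max\Bigl\{\sum_iy(t_i):\ t_i\in[0,t],\ t_{i+1}-t_i\ge s\Bigr\},$$
where the empty sum is allowed. This function vanishes for $t<0$, is non-decreasing, and is right-continuous by compactness. It is non-anticipating and $(1+t)$-Lipschitz in $y$. Appending the point $t$ to a maximizer for $t-s$ shows that $\Gamma_sy(t)-\Gamma_sy(t-s)\ge y(t)$ for $t\ge0$.

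In estimating the excess up to time $T$, we may freeze $x$ at time $T$. Put $T'=T+1/n$. Then
$$\int_0^{T'}\bigl[\Gamma_sy(t)-\Gamma_sy(t-s)-y(t)\bigr]dt\le e_s(y):=s\,\Gamma_sy(T')-\int_0^{T'}y\,dt. \tag{4.1}$$
The functional $e_s$ is convex. Every piece below is bounded, so $e_s(y)\le CT'$. Events of probability at most $n^5$ therefore do not affect our estimates, and we call them *negligible*.

Let $P_0=1/(n\ell^6)$ and $1\le R\le P\le P_0$. A finitely supported probability measure $\nu$ on $[0,C_1R]$ is *$(s,R,P)$-spread* if
$$\sum_{i\in\mathbb Z}\nu(I+si)\le C_1\frac{1+P|I|}R\qquad\text{for every interval }I.$$
The constant $C_1\ge1$ depends only on $k,\bar s,d$ and is fixed in the proof of Proposition 4.1. Write $(\nu*x)(t)=\int x(t-u)\,\nu(du)$.

**Lemma 4.2.** *Let $\nu$ be $(s,R,P)$-spread, let $z=\nu*x$, and let $N\le1/n$. For an integer $j$ and a compact interval $I$, put*
$$\Omega(j,I)=\sup_{u,u'}\Bigl|\sum_{i=jN}^{(j+1)N-1}\bigl[z(si+u_i)-z(si+u_i')\bigr]\Bigr|,$$
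*where $u,u'$ are non-decreasing sequences in $I$. Then*
$$\Omega(j,I)\le C\Bigl(\frac{nN|I|(1+P|I|)}R\Bigr)^{1/2}\bigl(\log^{3/4}(2N)+\zeta(j,I)\bigr).$$
*Here $\zeta(j,I)\ge0$ is measurable at time $s(j+1)N+\max I$, and*
$$\mathbf E\bigl[e^{\zeta(j,I)^2}\mid\mathcal F_{sjN+\min I-C_1R}\bigr]\le2.$$

*Proof.* The sum equals $\int\psi\,dx$, where
$$\psi(t)=\int F(t+\xi)\,\nu(d\xi),\qquad F(t)=\sum_i\bigl(\mathbf 1_{\{t\le si+u_i\}}-\mathbf 1_{\{t\le si+u_i'\}}\bigr).$$
The function $\psi$ is supported between the two times in the statement. Moreover,
$$\|\psi\|_1\le\sum_i|u_i-u_i'|,\qquad\|\psi\|_\infty\le C_1(1+P|I|)/R.$$
The drift contributes at most $C_0nN|I|\le C_0(nNP/R)^{1/2}|I|$. The martingale part has quadratic variation at most $C_0n\|\psi\|_1\|\psi\|_\infty$. By the exponential martingale inequality, it satisfies the hypothesis of Lemma 2.4 after rescaling, conditionally on the earlier $\sigma$-field. That lemma gives the claim. ∎

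**Lemma 4.3.** *Let $\nu$ be $(s,R,P)$-spread and $z=\nu*x$. Let $m\in[0,2R]$ be an integer and $C_1^{-1}\ell^{-2}\le a\le1$. Then $y(t)=a+z(t)-z(t-ms)$ satisfies*
$$\mathbf Ee_s(y)\le CnT'\Bigl(a+\frac{\log^{3/2}(2R)}{aR}\Bigr).$$

*Proof.* **Step 1.** The drift of $x$ over a time $CR$ is $O(\ell^{-6})$. Hence the probability that $x$ oscillates by more than $a$ on a given interval of that length is at most $Ce^{-a^2/(CnR)}\le Ce^{-\ell^2/C}$. By a union bound, $y\ge0$ outside a negligible event.

When $y\ge0$, we can take a maximizer $t_0<\dots<t_{g-1}$ for $\Gamma_sy(T')$ with $t_0<s$ and $t_{g-1}>T'-s$. Extend it to all $i\in\mathbb Z$ with spacing $s$, and write $t_i=si+u_i$. The sequence $u$ is non-decreasing and lies in $[0,T']$. With $\Delta=u_{g-1}-u_0$, we have $s(g-1)+\Delta\le T'$.

Let $z_\pm$ be the constant values of $z$ near $\pm\infty$. Since $y=a$ outside $[0,T']$, shifting the index by $m$ gives
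$$\sum_{i=0}^{g-1}y(t_i)=ag+m(z_+-z_-)+\sum_{i\in\mathbb Z}\bigl[z(si+u_i)-z(si+u_{i+m})\bigr].$$
Also $\int_0^{T'}y\,dt=aT'+ms(z_+-z_-)$.

Put $N=\lceil(C_1+2)R\rceil$ and $J=\lfloor T'/N\rfloor$. For a mesh $\delta\in[n,1]$ chosen below, define
$$\kappa_j=\lfloor u_{jN}/\delta\rfloor,\qquad I_j=[\kappa_j\delta,(\kappa_{j+2}+1)\delta],\qquad K=\kappa_{J+2}-\kappa_{-1}.$$
For $jN\le i<(j+1)N$, both $u_i$ and $u_{i+m}$ lie in $I_j$. Therefore
$$e_s(y)\le as-a\Delta+s\sum_{j=-1}^J\Omega(j,I_j), \tag{4.2}$$
where $\Delta\ge(K-1)\delta$ and $\sum_j|I_j|\le(2K+J+2)\delta$.

**Step 2.** The number of possible pairs $(j,I_j)$ is polynomial in $1/n$. Outside a negligible event, all of them have $\zeta(j,I_j)\le\ell^{3/4}$. Note that $\sqrt{nP}\,\ell^{3/4}\le\ell^{-9/4}=o(a)$. Lemma 4.2 and the arithmetic–geometric mean inequality then give
$$s\,\Omega(j,I_j)\le\frac a4|I_j|+\frac{C_2n}a\bigl(\log^{3/2}(2N)+\zeta(j,I_j)^2\bigr),$$
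with $C_2\ge1$ independent of $\delta$. Choose $\delta=6C_2n/a^2$. Then (4.2) becomes
$$e_s(y)\le as+\frac{Cn}a\bigl[(J+2)\log^{3/2}(2N)+\Theta\bigr],\qquad\Theta=\sup\Bigl[\frac13\sum_{j=-1}^J\zeta(j,I_j)^2-K\Bigr]. \tag{4.3}$$
The supremum is over all non-decreasing integer sequences $(\kappa_j)_{j=-1}^{J+2}$ with $0\le\kappa_{-1}\le s/\delta$. In particular, $\Theta\ge0$.

**Step 3.** Fix such a sequence. The time windows in Lemma 4.2 for $j$ and $j+3$ are disjoint. Successive conditioning within each residue class modulo $3$, followed by Hölder's inequality, gives
$$\mathbf E\exp\Bigl(\frac13\sum_j\zeta(j,I_j)^2\Bigr)\le2^{J+2}.$$
Summing over $\kappa_{-1}$ and the $J+3$ increments, we obtain
$$\mathbf Ee^\Theta\le(1+s/\delta)\,2^{J+2}(1-e^{-1})^{-(J+3)}.$$
Thus $\mathbf E\Theta\le C(\ell+J)$. Insert this in (4.3), and use $J+2\le CT'/R$, $n\ell/a\le a$ and $nT'\ge1$. ∎

**Lemma 4.4.** *Let $1\le Q\le P_0$, and let $\nu$ be a finitely supported probability measure on $[0,C_1Q]$ with*
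$$\Bigl|\sum_{i\in\mathbb Z}\nu(I+i)-|I|\Bigr|\le\frac{C_1}Q\qquad\text{for every bounded interval }I. \tag{4.4}$$
*If $0\le a\le d/2$ and $y=\nu*x-a$, then $\mathbf Ee_1(y)\le CnT'(1+L/Q)$.*

*Proof.* **Step 1.** The measure $\nu$ is $(1,Q,Q)$-spread. Take $N=\lfloor\theta/(nL)\rfloor$ with a small constant $\theta$. Consider all $0\le j\le T'$ and all intervals $I$ with endpoints in the grid $n\mathbb Z\cap[0,T'+1]$. Outside a negligible event, $\zeta(j,I)\le\ell^{3/4}$ for all of them. Lemma 4.2 then gives
$$\Omega(j,I)\le C\sqrt{\theta|I|/Q}+C\sqrt\theta\,|I|\le\tfrac d2|I|+C/Q. \tag{4.5}$$

For a grid point $\xi$, let $H_{j,\xi}=[jN+\xi-\frac12,(j+1)N+\xi-\frac12]$, and put
$$\Xi(j,\xi)=\sum_{i=jN}^{(j+1)N-1}y(i+\xi)-\int_{H_{j,\xi}}y\,dt.$$
Integration by parts gives $\Xi=\int\psi\,dx$, where
$$\psi(t)=\int F(t+u)\,\nu(du),\qquad F(t)=\bigl(\{t-\xi\}-\tfrac12\bigr)\mathbf 1_{H_{j,\xi}}(t),$$
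and $\{\cdot\}$ is the fractional part. By (4.4), $|\psi(t)|\le C_1/Q$ whenever $t+[0,C_1Q]\subset H_{j,\xi}$. The rest of the support of $\psi$ has length at most $2C_1Q$, and $|\psi|\le1$ there. Hence
$$\|\psi\|_2^2\le C(N/Q^2+Q),\qquad\|\psi\|_1\le C(N/Q+Q).$$
Outside a negligible event, the exponential martingale inequality gives, for all $j$ and $\xi$,
$$|\Xi(j,\xi)|\le C\sqrt{nL}\,\|\psi\|_2+Cn\|\psi\|_1\le C(1/Q+1/L). \tag{4.6}$$

**Step 2.** Let $t_i=i+u_i$, $0\le i<g$, be a maximizer for $\Gamma_1y(T')$. Since $y\ge d/2$, we have $t_{g-1}>T'-1$. Put $u_i=u_{g-1}$ for $i\ge g$, and let
$$J=\lceil g/N\rceil,\qquad\xi_j=n\lfloor u_{jN}/n\rfloor,\qquad I_j=[\xi_j,\xi_{j+1}+n].$$
The intervals $H_{j,\xi_j}$, $0\le j<J$, have disjoint interiors. They cover $[-\frac12,JN+\xi_J-\frac12]$ except for a set of length $\xi_J$. Therefore
$$\sum_{i=0}^{JN-1}y(i+u_i)\le\int_{-1/2}^{JN+\xi_J-1/2}y\,dt-\frac d2\xi_J+\sum_{j<J}\bigl[\Omega(j,I_j)+\Xi(j,\xi_j)\bigr].$$
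The function $y$ is constant after $T'-2$, and $|g+\xi_J-T'|\le1$. So the terms with $i\ge g$ cancel the integral beyond $g+\xi_J-\frac12$, and the remaining integral is at most $\int_0^{T'}y\,dt+C$.

Finally, $\sum_j|I_j|\le\xi_J+Jn$. By (4.5) and (4.6), $e_1(y)\le C+CJ(1/Q+1/L)$. Since $J\le CnT'L$, the lemma follows. ∎

***Proof of Proposition 4.1.*** Let $U(s,M)$ be the uniform law on $\{0,s,\dots,(M-1)s\}$.

**Step 1.** By Dirichlet's theorem, each $s\in S$ has a reduced fraction $m_s/q_s$ with
$$q_s\le P_0,\qquad|q_ss-m_s|\le1/P_0.$$
For $s=1$ this fraction is $1/1$. Let $\alpha\in S$ have the largest denominator, and call that denominator $q$.

The numbers $i+jm_\alpha/q$, for $i\in\mathbb Z$ and $0\le j<q$, run once through $q^{-1}\mathbb Z$. Each is within $1/q$ of $i+j\alpha$. Hence any interval $I$ contains between $q|I|-3$ and $q|I|+3$ of the numbers $i+j\alpha$. This has two consequences.

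- The law $U(\alpha,q)$ satisfies (4.4) with $Q=q$.
- For $R\le q$, the law $U(1,R)*U(\alpha,R)$ gives $I$ mass at most $(3+q|I|)/R^2$. If $|I|\le1$, only $CR$ translates $I+si$ meet its support, and longer intervals can be subdivided. So this law is $(s,R,q)$-spread for every $s\in S$.

The spread inequality and (4.4) are both preserved by convolution with any probability measure.

**Step 2.** Start with the point mass $\nu_0$ at $0$. For $j=1,\dots,\lceil\log_2q\rceil$, convolve first with $U(1,2^j\wedge q)$ and then with $U(\alpha,2^j\wedge q)$. Give both steps the scale $2^{j-1}$.

If $q\ge L$, stop and put $Q=q$.

If $q<L$, also convolve with $U(s,q_s)$ for each $s\in S$, giving these steps the scale $q$. Let $Q\le L^{k-1}$ be the least common multiple of the $q_s$. Modulo $1$, the convolution of the laws $U(m_s/q_s,q_s)$ is uniform on the multiples of $1/Q$. Replacing each $m_s/q_s$ by $s$ moves every point by at most $k/P_0\le1/Q$, so (4.4) holds. Moreover, $\|Qs\|\le Q/P_0\le n\ell^{2k+4}$ for all $s$.

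In both cases,
$$1+\frac LQ\le2+\frac L{Q_S(n\ell^{2k+4})}. \tag{4.7}$$

Write the steps as $\nu_i=\nu_{i-1}*U(s_i,M_i)$, with scales $R_i$, for $1\le i\le i_*\le C\ell$. Then $M_i\le2R_i$ and $R_i\ge2^{i/2}/C$. The supports grow geometrically. Thus, for a suitable $C_1$, each $\nu_{i-1}$ is $(s_i,R_i,q)$-spread, and $\nu_{i_*}$ satisfies the hypotheses of Lemma 4.4.

**Step 3.** Put $a_i=d/(4i^2)$, and enlarge $C_1$ so that $a_i\ge C_1^{-1}\ell^{-2}$ for $i\le i_*$. Define
$$y_i=a_i+\nu_{i-1}*x-\nu_i*x\quad(1\le i\le i_*),\qquad y_0=\nu_{i_*}*x-\sum_{i=1}^{i_*}a_i,\qquad s_0=1.$$
Since $x=\sum_{i\ge0}y_i$, the formula
$$A^s=\sum_{i:\,s_i=s}\Gamma_sy_i$$
defines a purchasing rule.

For $i\ge1$, the piece $y_i$ is the average over $0\le m<M_i$ of the functions in Lemma 4.3, with $\nu=\nu_{i-1}$. Lemma 4.4 applies to $y_0$, because $\sum a_i\le d/2$. By (4.1) and convexity,
$$\mathbf E\int_0^TG_x\,dt\le CnT'\Bigl[1+\frac LQ+\sum_{i=1}^{i_*}\Bigl(a_i+\frac{\log^{3/2}(2R_i)}{a_iR_i}\Bigr)\Bigr].$$
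The last sum is bounded, since $R_i\ge2^{i/2}/C$. Now apply (4.7). ∎

### 4.2. Term life insurance purchased to achieve the financial goal

We return to the original unit of time.

***Proof of Proposition 2.2.*** **Step 1.** The lower bound follows from Proposition 3.1. We use part (2) with $q=Q_S(n)$ if $Q_S(n)\le L$, and part (1) otherwise.

**Step 2.** Take the rule of Proposition 4.1 with $d=\min\{1,(f-w^*)/2\}$, rescaled to the original unit of time. Extend $\pi^*$ affinely to $\mathbb R$. With $W=f-X-Y$, $X(0)=f-w$ and $Y(0)=0$, consider
$$dX=(r+h)(w^*-W)\,dt-\pi^*(W)\bigl[(\mu-r)dt+\sigma\,dB\bigr],\qquad dY=hG_X\,dt.$$
The coefficients are non-anticipating and Lipschitz in the uniform norm on bounded time intervals. Such a system has a unique strong solution (Protter, 2005, Chapter V, Theorem 7).

The policyholder invests $\pi^*(W)$ and covers $X$ by the rule. She also makes the cumulative purchases $\sum_{j\ge0}Y(t-jn)$ of $n$-year insurance, where $Y=0$ at negative times. These purchases are non-decreasing and put exactly $Y(t)$ in force. Hence $D=X+G_X+Y$, the process $W$ is her wealth, and $G=G_X\ge0$. The strategy is therefore allowed under both (A1) and (A2).

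The process $w^*-W$ solves a linear equation with positive initial value and non-negative forcing $hG$. So $W<w^*$ at all times.

**Step 3.** Let $\tau=\tau_0\wedge\inf\{t:Y(t)\ge d\}\wedge n^{-1}$. On $[0,\tau]$ we have $d\le X\le f$, and the coefficients of $X$ are bounded. Thus $X(nt\wedge\tau)$ is a demand.

Put $\Lambda=1+L/Q_S(n\ell^{2k+4})$. Proposition 4.1 gives $\mathbf E\int_0^{t\wedge\tau}G\,du\le Cn(1+t)\Lambda$ for all $t$. Integrating against $\lambda e^{-\lambda t}dt$, we obtain
$$\mathbf E\int_0^\tau e^{-\lambda t}G\,dt\le Cn\Lambda.$$
For this strategy, $\rho=h\phi'(W)G\le CG$. Since $\phi(0)=0$,
$$e^{-\lambda\tau}\phi(W(\tau))\le e^{-\lambda/n}+e^{-\lambda\tau}\frac{Y(\tau)}d\le e^{-\lambda/n}+\frac hd\int_0^\tau e^{-\lambda t}G\,dt.$$
Lemma 2.3 now gives $\varepsilon\le Cn\Lambda$. ∎

**Corollary 4.5.** *Let Assumption A hold, and fix a menu $S$. Then $\phi(w)-\Phi_{n,S}(w)=O(n)$ as $n\to0$ if and only if there is a constant $C_S$ such that*
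$$\max_{s\in S}\|qs\|\ge\exp\bigl(-C_S\,q^{2/3}\bigr)\qquad\text{for all integers }q\ge1. \tag{4.8}$$

*Proof.* Suppose (4.8) holds. For small $n$ we have $n\ell^{2k+4}\le\sqrt n$, so $Q_S(n\ell^{2k+4})\ge(\ell/(2C_S))^{3/2}$. The upper bound of Proposition 2.2 is then $O(n)$.

Conversely, suppose the loss is $O(n)$. The lower bound gives constants $C'$ and $n_1$ with $L\le C'Q_S(n)$ for $n\le n_1$. Whenever $\max_s\|qs\|\le n\le n_1$, it follows that $\log(1/n)\le(C'q)^{2/3}$. Hence $\max_s\|qs\|\ge\min\{n_1,e^{-(C'q)^{2/3}}\}$, which implies (4.8). ∎

**Corollary 4.6.** *Under Assumption A, the following hold as $n\to0$.*

*(1) If $S$ is rational with least common denominator $q$, the loss $\phi(w)-\Phi_{n,S}(w)$ eventually lies between $nL/(Cq)$ and $CnL/q$. The constant $C$ does not depend on $q$.*

*(2) If $S$ contains an irrational algebraic number, the loss has exact order $n$. The same holds for $S=\{1,\alpha\}$ and almost every $\alpha>1$.*

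*(3) Let $q_1=2$, $q_{j+1}=2^{q_j}$ and $\alpha=1+\sum_j1/q_j$. For $S=\{1,\alpha\}$, the loss divided by $n$ has a finite lower limit and an infinite upper limit.*

*Proof.* In (1), $Q_S(\eta)=q$ for $\eta<1/q$.

In (2), $\max_s\|qs\|$ is bounded below by a constant times a power of $q$. This follows from Liouville's inequality in the first case and from the Borel–Cantelli lemma in the second.

In (3), $\|q_j\alpha\|\le2q_j2^{-q_j}$, so (4.8) fails. On the other hand, $\alpha$ is irrational. If $q>1$ is the denominator of one of its convergents, then $\|i\alpha\|>1/(2q)$ for $0<i<q$. For large such $q$, choose a small $n$ with $n\ell^{2k+4}=1/(2q)$. Then $Q_S(n\ell^{2k+4})\ge q\ge L$, and the loss is at most $Cn$. ∎

## 5. Summary and conclusions

We measured the cost of non-cancellable term insurance in the full-insurance regime of the goal-reaching problem. Section 3 showed that a shortest term of $n$ years costs at least order $n$, whatever other terms are offered and however the policyholder invests. Section 4 showed that a finite menu attains this order exactly under condition (4.8). A rational menu with least common denominator $q$ costs order $n\log^{3/2}(1/n)/q$. Adding a *longer* policy can therefore improve the order of the loss, but only if its term is an irrational multiple of $n$.

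Three questions remain. We have not treated the regime in which the policyholder chooses to go uninsured at low wealth. We have not shown that the loss divided by $n$ converges under (4.8). Finally, the two arguments of $Q_S$ in Proposition 2.2 differ by a power of $\log(1/n)$. For irrational menus that violate (4.8), this leaves the exact order open for some values of $n$.

## Appendix

**Proof of Lemma 2.4.** We use the generic chaining bound (Talagrand, 2014, Section 2.2; Dirksen, 2015, Theorem 3.2) in the following form. Suppose that $T_j\subset\mathcal M_N$ and $\log|T_j|\le C2^j$ for $j\ge0$. Then, for $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{u,v}|Z_u-Z_v|\le C\Bigl(t+\sup_u\sum_{j\ge0}\bigl(2^j\operatorname{dist}(u,T_j)\bigr)^{1/2}\Bigr),$$
where the distance is $|\cdot|$. It suffices to bound the sum by $C\log^{3/4}(2N)$.

Regard $u$ as a step function on $[0,1]$, and complete its graph to a curve from $(0,0)$ to $(1,1)$. Rotation by $45^\circ$ gives the graph of a $1$-Lipschitz function $g_u$ on $[0,\sqrt2]$ that vanishes at both ends. Rotation preserves area, so $|u-v|=\|g_u-g_v\|_1\le C\|g_u-g_v\|_2$.

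Let $g_{u,i}$ be the part of the sine series of $g_u$ with frequencies in $[2^i,2^{i+1})$, and put $a_i=2^i\|g_{u,i}\|_2$. Parseval's identity gives $\sum_ia_i^2\le C$.

Fix $j$. For $i\le j$, let $b_i$ be the least integer power of $2$ that is at least $\max\{a_i,2^{-j}\}$. The ball of radius $2^{-i}b_i$ in dimension $2^i$ has a net of precision $2^{-i}b_i4^{i-j}$ with at most $(3\cdot4^{j-i})^{2^i}$ points. Approximate $g_{u,i}$ from this net, and discard the parts with $i>j$.

Each $b_i$ has at most $j+C$ possible values, so there are at most $e^{C2^j}$ approximants in all. The $L^2$ error, multiplied by $2^j$, is at most
$$2\sum_i2^{-|i-j|}a_i+2^{1-j}.$$
Replace each approximant by a nearest $g_v$, which at most doubles the error. This defines sets $T_j$ with $\sum_j(2^j\operatorname{dist}(u,T_j))^2\le C$. By Hölder's inequality, the terms with $2^j\le N^2$ contribute at most $C\log^{3/4}(2N)$ to the chaining sum.

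For $2^j>N^2$, use instead the non-decreasing vectors on the grid of mesh $2^{-\lceil2^j/N\rceil}$. Then $\log|T_j|\le C2^j$ and $\operatorname{dist}(u,T_j)\le2^{-2^{j/2}}$. These terms have a bounded sum. ∎

**Proof of Lemma 2.5.** We use Proposition 2.4.9 of Talagrand (2014). For a centered Gaussian process, suppose that $m$ points are $a$-separated in the canonical metric. Let $H_1,\dots,H_m$ be finite sets within distance $b$ of the respective points. Then
$$\mathbf E\max_{\cup_iH_i}Z\ge(a/C-Cb)\sqrt{\log m}+\min_i\mathbf E\max_{H_i}Z. \tag{A.1}$$
We apply this to $Z_u=N^{-1/2}\sum_i\beta_i(u_i)$, whose canonical metric is $|u-v|^{1/2}$.

Let $M_0$ be a large even integer, $N=M_0^K$ and $H=\lceil\sqrt{8K}\rceil$. We build a tree of functions on $[0,1]$ with root $g(x)=x$, identifying $g$ with the vector $(g(i/N))_{i=1}^N$.

A function at level $j<K$ is linear on each of the $M_0^j$ consecutive intervals of length $M_0^{-j}$. Call such an interval *active* if the slope there lies in $[1/2,3/2]$. A child is obtained by adding a tent, with slopes $1/H$ and $-1/H$, on some of the active intervals. All functions remain non-decreasing and keep their endpoint values. Their values at the points $i/N$ lie in $(NH)^{-1}\mathbb Z$.

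The changes of slope at different levels are orthogonal in $L^2$. Hence $\int_0^1(g'-1)^2dx\le K/H^2\le1/8$, and the number $A$ of active intervals is at least $M_0^j/2$. By the Gilbert–Varshamov bound, there are at least $e^{A/8}$ sets of active intervals whose pairwise symmetric differences have at least $A/4$ elements. These sets define the children.

Each tent has area $M_0^{-2j}/(4H)$, and its corners lie above points of the grid $N^{-1}\mathbb Z$. Distinct children therefore satisfy $|u-v|\ge M_0^{-j}/(32H)$. Every descendant of a child is within $M_0^{-j-1}/H$ of that child. For large $M_0$, (A.1) gives a gain of at least $H^{-1/2}/C$ at each level.

Let $\mathcal U_N$ be the set of vectors at level $K$. Then
$$\mathbf E\max_{\mathcal U_N}Z\ge KH^{-1/2}/C\ge K^{3/4}/C.$$
Each $Z_u$ has variance at most $1$, so by the Gaussian Poincaré inequality the maximum does too. Chebyshev's inequality finishes the proof. ∎

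## References

Bayraktar, E., Promislow, S. D. and Young, V. R. (2014). Purchasing life insurance to reach a bequest goal. *Insurance Math. Econom.* 58, 204–216.

Bayraktar, E., Promislow, S. D. and Young, V. R. (2015). Purchasing term life insurance to reach a bequest goal: time-dependent case. *N. Am. Actuar. J.* 19, 224–236.

Bayraktar, E., Promislow, S. D. and Young, V. R. (2016). Purchasing term life insurance to reach a bequest goal while consuming. *SIAM J. Financial Math.* 7, 183–214.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20, no. 53.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 161–187.

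Li, Y. and Zhang, L. (2023). Achieving a given financial goal with optimal deferred term insurance purchasing policy. arXiv:2301.04118.

Liang, X. and Young, V. R. (2019). Reaching a bequest goal with life insurance: ambiguity about the risky asset's drift and mortality's hazard rate. *ASTIN Bull.* 50, 187–221.

Meyerson, A. (2005). The parking permit problem. *Proc. 46th IEEE FOCS*, 274–284.

Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

Protter, P. (2005). *Stochastic Integration and Differential Equations*, second edition. Springer.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.* 307, 109–125.

Richard, S. F. (1975). Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model. *J. Financ. Econ.* 2, 187–203.

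Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 179–200.

Shor, P. W. and Yukich, J. E. (1991). Minimax grid matching and empirical measures. *Ann. Probab.* 19, 1338–1348.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
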